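\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\setlist[enumerate]{label=\textbf{(\arabic*)},leftmargin=25pt,itemsep=4pt}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\diag}{diag}

\title[Normalized Gradients and Resonant Momentum]{High-dimensional SGD beyond the information exponent: Normalized Gradients and Resonant Momentum}
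\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that gradient normalization and Polyak momentum change which high-dimensional problems online SGD can solve. Consider a Gaussian single index model in dimension $n$, trained in one pass on the square loss. For every polynomial link that is not even, normalized SGD with a constant step-size and averaging recovers the hidden direction from $O(n)$ samples, whatever the information exponent. For some even polynomial links it fails for exponentially many steps under every step-size rule. Momentum removes this obstruction: with a cosine step-size it excites the hidden direction by parametric resonance, and learns every even polynomial link from $O(n\log n)$ samples. Applied to a \emph{linear} predictor, the same algorithms find a relevant direction in every Gaussian multi-index model of generative exponent at most two. We give an explicit convex problem that neither normalization nor momentum can solve alone, and that the two together solve with $O(n\log n)$ samples.
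\end{abstract}

\maketitle

\section{Introduction}

Momentum and gradient normalization are among the most common modifications of stochastic gradient descent (SGD). In high-dimensional inference, an algorithm is judged by the number of samples it needs to find a hidden direction from a random start. We ask whether these two modifications can change the order of that number.

When the step-size is of order $1/n$ in dimension $n$, finitely many summary statistics of online SGD follow a closed system of differential equations \cite{BGJ24,SS95}. Jagannath, Jones-McCormick and Sarangian \cite{JJS} extended this theory to momentum (SGD-M) and to normalized gradients (SGD-U). They found that a fixed momentum parameter amounts to a change of step-size and of time. They also found that normalization permits larger step-sizes for increasing links and for even monomials. These are gains in constants. The authors expect similar behaviour for other polynomials, and ask how the two modifications compare on wider classes of problems.

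For a single index model, the sample complexity of online SGD is governed by the \emph{information exponent}, the index $j\ge1$ of the first non-zero Hermite coefficient of the link. For $j\ge3$, about $n^{j-1}$ samples are needed \cite{BS26,BGJ21}. The barrier for general efficient algorithms is believed to be set by the \emph{generative exponent}, the least $j\ge1$ with $\EE[\He_j(z)\mid y]\ne0$, where $z$ is the hidden coordinate and $y$ the label \cite{DLB25,DPLB24}. This exponent is at most two for polynomials, and spectral methods on transformed labels then need only linearly many samples \cite{CM20,MM19}. Gradient methods can also beat the information exponent if they reuse samples \cite{ADKPS24,DTAPZK24,LOSW24}, use a specially designed gradient oracle \cite{CWLYW}, or alternate between layers with a large learning rate \cite{TME25}. Closest to our treatment of normalization is \cite{JMS24}, which shows for sparse functions that gradients of the absolute loss are as informative as general statistical queries.

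For momentum, equivalence with SGD is a recurring conclusion \cite{JJS,PP21,YYS16}. Momentum parameters that depend on the dimension lead to other limits \cite{EP26}, and can improve scaling exponents in least squares \cite{FEGPP25}. Banman et al.\ \cite{BPHFW22} observed that SGD-M is a parametric oscillator, and identified resonance as a cause of divergence under covariate shift. We use the same classical instability as a means of inference.

\subsection{Contributions}

Our first result is that normalization alone removes the information exponent for every polynomial link that is not even. The algorithm is the SGD-U of \cite{JJS}, with almost any constant critical step-size, followed by averaging \cite{PJ92}. After $N$ samples its squared angular error is of order $n/N$. For the Hermite link $\He_j$ with $j\ge3$ odd, this replaces $n^{j-1}$ samples by $O(n)$.

Our second and main result concerns problems in which the gradient at a random start has no component along the hidden direction. That direction is then an outlier of the Hessian, as in the method of principal Hessian directions \cite{Li92}. Descent amplifies the outlier only if it has the favourable sign. We show that momentum with $1-\beta\asymp1/n$ and a cosine step-size amplifies it \emph{whatever its sign}, within $O(n\log n)$ samples. This covers all even polynomial links. With a linear predictor, our two results cover every multi-index model of generative exponent at most two, with no smoothness or moment assumption on the labels.

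Our third result shows that momentum is necessary. We exhibit models on which SGD-U needs exponentially many samples, even if its step-sizes are chosen with knowledge of the past and of the hidden direction. Momentum with long memory therefore cannot be replaced by any choice of step-size. We know of no earlier exponential separation of this kind for an index model.

\section{Main Results}\label{sec:main}

We state three general theorems here, and check their hypotheses in Section~\ref{sec:examples}. The proofs are in the appendices.

Fix $k\ge1$, a probability kernel $P$ from $\RR^k$ to $\RR$, and a non-constant polynomial $\phi$. These do not depend on $n$, and we call $(P,\phi)$ the \emph{model}. For an unknown $v\in\RR^{n\times k}$ with orthonormal columns, we observe independent copies $(a_\ell,y_\ell)$ of
\[
a\sim\cN(0,I_n),\qquad y\sim P(\cdot\mid z),\qquad z=v^\top a .
\]
We fit $x\in\RR^n$ with the loss $L=(\phi(\langle a,x\rangle)-y)^2$, and measure success by the overlap $\ov(x)=\|v^\top x\|/\|x\|$. With the scaling of \cite{JJS}, the normalized gradient is
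\[
\sqrt n\,\frac{\nabla L}{\|\nabla L\|}=S(\langle a,x\rangle,y)\,\hat a,\qquad
S(s,y)=\sgn\big(\phi'(s)(\phi(s)-y)\big),\qquad \hat a=\frac{\sqrt n\,a}{\|a\|}.
\]
We study the iteration
\begin{equation}\label{eq:alg}
p_\ell=\beta p_{\ell-1}-\delta_\ell\,S(\langle a_\ell,x_{\ell-1}\rangle,y_\ell)\,\hat a_\ell,\qquad x_\ell=x_{\ell-1}+p_\ell,
\end{equation}
started from $x_0\sim\cN(0,I_n/n)$ and $p_0=0$. The case $\beta=0$ is SGD-U.

Write $m=v^\top x$, $x^\perp=x-vm$ and $r=\|x^\perp\|$. Let $g\sim\cN(0,1)$ be independent of $(z,y)$, and define the effective potential
\[
\Phi(m,r)=\EE\int_0^{\langle m,z\rangle+rg}S(s,y)\,ds .
\]
A random start lies near the \emph{equator} $\{m=0\}$. There, the curvatures along a typical direction and along $v$ are
\[
\kappa(r)=\frac{\partial_r\Phi(0,r)}{r}\qquad\text{and}\qquad H(r)=\nabla_m^2\Phi(0,r).
\]
The matrix $H(r)$ is positive definite for large $r$ (Lemma~\ref{lem:potential}). For such $r$ we put
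\[
\Gamma(r)=r^4\big(I_k-\kappa(r)H(r)^{-1}\big).
\]

\begin{definition}
The model is \textbf{tilted} if $\nabla_m\Phi(0,r)\neq0$ for some $r>0$. It is \textbf{resonant} if it is not tilted and the eigenvalues of $\Gamma(r)$ are not all eventually constant as $r\to\infty$.
\end{definition}

Neither condition involves a sign.

\begin{theorem}\label{thm:tilted}
Suppose that the model is tilted. For every $c>0$ outside a countable set, there are $m_*\ne0$ and $r_*>0$ such that the following holds for SGD-U with $\delta_\ell=c/n$. For every large enough $\tau$, the average $\bar x$ of the first $\lfloor\tau n\rfloor$ iterates satisfies $1-\ov(\bar x)^2\to\mathcal E(\tau)$ in probability as $n\to\infty$, where $\mathcal E$ is deterministic and
\[
\lim_{\tau\to\infty}\tau\,\mathcal E(\tau)=\frac{4r_*^4}{c^2\|m_*\|^2}.
\]
\end{theorem}

Thus $O(n/\eps)$ samples give squared angular error $\eps$. The next theorem is our main result.

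\begin{theorem}\label{thm:resonant}
Suppose that the model is resonant. There are constants $c,\alpha,\omega,C_*>0$ and a nondecreasing step function $\theta:[0,\infty)\to[0,1)$ with finitely many jumps, all depending only on the model, such that \eqref{eq:alg} with
\begin{equation}\label{eq:schedule}
h=\frac{c\alpha}{n},\qquad\beta=1-\alpha h,\qquad\delta_\ell=h^2w(h\ell),\qquad w(t)=1+\theta(t)\cos(2\omega t)
\end{equation}
has the following properties for every $\eps>0$.
\begin{enumerate}
\item There are $\eta>0$ and deterministic times $N_n=(C_*+o(1))\,n\log n$ such that
\[
\liminf_{n\to\infty}\PP\big(\ov(x_{N_n})\ge\eta\big)\ge1-\eps .
\]
\item There is $Q$, independent of $n$, with the following property. Form a matrix whose columns are the normalized outputs of $Q$ independent runs, each of a deterministic length $(C_*+o(1))\,n\log n$. For large $n$, its top left singular vector has overlap at least $1-\eps$ with probability at least $1-\eps$.
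\end{enumerate}
\end{theorem}

\begin{remark}
The effective step-size in \eqref{eq:schedule} is $\delta_\ell/(1-\beta)=c\,w(h\ell)/n$. It is positive and lies at the critical scale of \cite{JJS}. The equivalence proved there does not apply, because $\beta\to1$.

The mechanism is as follows. Each coordinate of $x$ is a weakly damped oscillator. Almost all of them have frequency $\sqrt\kappa$, while those along $v$ have frequencies given by $\sqrt H$. Modulating the step-size at twice one of the latter frequencies pumps energy into the span of $v$ alone. The radius $r$ also responds to the modulation, and partly cancels it. To first order, the cancellation is complete at all large radii only if the eigenvalues of $\Gamma$ are constant. This explains the definition of a resonant model.
\end{remark}

\subsection{A Lower Bound without Momentum}

Let $k=1$. For $x\ne0$, put $u=\langle x,v\rangle/\|x\|$ and $v_x=v-ux/\|x\|$.

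\begin{definition}
The model is \textbf{trapping} if there are $u_0\in(0,1)$ and $n_0\ge3$ such that
\[
u\,\EE\big[S(\langle a,x\rangle,y)\langle\hat a,v_x\rangle\big]\ge0\qquad\text{whenever }n\ge n_0,\ x\ne0\text{ and }|u|\le u_0 .
\]
\end{definition}

\begin{theorem}\label{thm:trap}
Suppose that the model is trapping. Run SGD-U with arbitrary step-sizes $\delta_\ell\ge0$, where $\delta_\ell$ may depend on $v$, $x_0$ and the first $\ell-1$ samples. There is an absolute constant $C$ such that, for $n\ge n_0$, $0<\eps\le u_0$ and $N\ge1$,
\[
\PP\Big(\max_{\ell\le N}\ov(x_\ell)>\eps\Big)\le CN e^{-\eps^2n/C}.
\]
\end{theorem}

Up to the constant $C$, this is the bound for $N$ random guesses.

\section{Examples}\label{sec:examples}

We first apply the theorems to a linear predictor and an arbitrary index model. We then turn to the setting of \cite[Section 3.2]{JJS}, in which the predictor uses the true link.

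\subsection{Linear Predictors on Multi-Index Models}

Take $\phi(s)=s+b$ with a fixed intercept $b$, so that $L$ is the loss of least squares regression. That a misspecified regression can point along the hidden direction goes back at least to \cite{LD89}. For least squares, however, the minimizer is $x=0$ as soon as $\EE[zy]=0$.

\begin{proposition}\label{prop:linear}
Let $P$ be any kernel. For all $b$ outside a discrete subset of $\RR$:
\begin{enumerate}
\item If $\EE[z\mid y]$ is not almost surely zero, the model is tilted.
\item If $\EE[z\mid y]=0$ almost surely and $\EE[zz^\top\mid y]$ is not almost surely $I_k$, the model is resonant.
\end{enumerate}
\end{proposition}

In all remaining cases the generative exponent is at least three, and low-degree lower bounds indicate that efficient algorithms need about $n^{3/2}$ samples or more \cite{DLB25,DPLB24}. So \eqref{eq:alg} finds a relevant direction in every index model where this is believed possible with nearly linearly many samples. In case (2), $\Phi$ equals $\EE|\langle a,x\rangle+b-y|$ up to a constant, which is convex and minimized at $x=0$. The algorithm learns without approaching that minimizer.

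\begin{proposition}[Both modifications are needed]\label{prop:door}
Let $k=1$, $y=\one\{|z|\le1\}$ and $\phi(s)=s+b$, where $b\le0$ lies outside a discrete set.
\begin{enumerate}
\item With normalization and momentum, $O(n\log n)$ samples suffice: the model is resonant.
\item With normalization alone, exponentially many samples are needed: the model is trapping.
\item With momentum alone, that is, with $\nabla L$ in place of $S\hat a$ in \eqref{eq:alg}, we have
\[
\EE\langle x_\ell,v\rangle^2\le \frac{C_b}{n}\,\EE\|x_\ell\|^2
\]
for all $\ell$ and all deterministic schedules $(\beta_\ell,\delta_\ell)$.
\end{enumerate}
\end{proposition}

\subsection{Single Index Models with Polynomial Links}

Let $k=1$ and $y=f(z)+\xi$, where $f$ is a non-constant polynomial, and take $\phi=f$. The noise $\xi$ is independent of $a$ and symmetric, with $\EE e^{t\xi}<\infty$ for all $t$. Gaussian noise and zero noise are allowed.

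\begin{proposition}\label{prop:poly}
In this setting:
\begin{enumerate}
\item If $f$ is not even, the model is tilted.
\item If $f$ is even, the model is resonant.
\item There is an even polynomial $f$ for which the noiseless model is trapping.
\end{enumerate}
\end{proposition}

Hence \eqref{eq:alg} learns every polynomial link, from $O(n)$ samples if it is not even and from $O(n\log n)$ samples if it is. By (3), SGD-U alone does not learn every polynomial link.

\section{Concluding Remarks}

The two modifications play different roles. Normalization makes the update a nonlinear function of the label, and so exposes information that the square loss hides. Momentum makes that information usable when descent moves the wrong way.

Our results have limits. The schedule in Theorem~\ref{thm:resonant} depends on the model, though not on $v$, and its constants may be large. For $k>1$ we find one direction in the span of $v$, and do not claim to recover the whole span. It would be interesting to find the resonant frequency adaptively, and to learn several directions in turn.

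\appendix

\section{Effective Dynamics and Proof of Theorem~\ref{thm:tilted}}

Throughout, $\gamma$ is the standard Gaussian density and $\cF_\ell$ is the natural filtration. Constants $C$ may change from line to line and do not depend on $n$. If $r>0$, then $\langle a,x\rangle$ has a density given $(z,y)$, so $S^2=1$ almost surely.

\begin{lemma}\label{lem:potential}
The function $\Phi$ is real analytic on $\RR^k\times(0,\infty)$, and
\begin{gather}
\nabla_m\Phi=\EE[zS(\langle m,z\rangle+rg,y)],\qquad\partial_r\Phi=\EE[gS(\langle m,z\rangle+rg,y)],\label{eq:grad}\\
r\kappa(r)=\EE[gS(rg,y)],\qquad rH(r)=\EE[zz^\top gS(rg,y)].\label{eq:curv}
\end{gather}
For each $c>0$, the \emph{free energy} $F_c=\Phi-\frac c2\log r$ has compact sublevel sets. As $r\to\infty$,
\begin{equation}\label{eq:large-r}
r\kappa\to\sqrt{2/\pi},\qquad r(r\kappa)'\to0,\qquad rH\to\sqrt{2/\pi}\,I_k .
\end{equation}
\end{lemma}

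\begin{proof}
Let $U(s,y)=\int_0^sS(s',y)\,ds'$, so that $|U|\le|s|$ and
\[
\Phi=\EE\int U(s,y)\,r^{-1}\gamma\big((s-\langle m,z\rangle)/r\big)\,ds .
\]
This integral converges locally uniformly for complex $(m,r)$ near the real domain, which gives analyticity. Differentiating the definition of $\Phi$ gives \eqref{eq:grad}. Differentiating the Gaussian kernel then gives \eqref{eq:curv}, and also $r(r\kappa)'=\EE[(g^3-2g)S(rg,y)]$.

Since $\phi$ is a non-constant polynomial, for each $y$ we have $S(s,y)=\sgn s$ when $|s|$ is large. Dominated convergence and $\EE|g|^3=2\EE|g|$ give \eqref{eq:large-r}. In the same way $\Phi(m,r)/\|(m,r)\|\to\sqrt{2/\pi}$ at infinity, uniformly in the direction because $\Phi$ is Lipschitz. So $F_c\to\infty$ both at infinity and as $r\to0$.
\end{proof}

Let $\zeta_n(t)=\EE\sqrt{n/(t+\chi^2_{n-k-1})}$ for $t\ge0$. The inverse moments of the chi-square distribution give, for large $n$,
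\begin{equation}\label{eq:zeta}
\zeta_n(0)=1+O(1/n),\qquad|\zeta_n'|\le C/n .
\end{equation}
Given $z$, $y$ and $g=\langle a,x^\perp\rangle/r$, the remaining component of $a$ is symmetric, and $\sqrt n/\|a\|$ has mean $\zeta_n(\|z\|^2+g^2)$. Therefore
\begin{equation}\label{eq:mean}
\EE[S\hat a]=v\,\nabla_m\Phi+\frac{\partial_r\Phi}{r}\,x^\perp+O(1/n),\qquad\|S\hat a\|^2=n,\qquad\EE[\hat a\hat a^\top]=I_n ,
\end{equation}
where the error is in Euclidean norm.

We use two families of summary statistics. For Theorem~\ref{thm:tilted}, let $h=c/n$ and $X_\ell=h\sum_{j<\ell}x_j$. Let $Z$ consist of $m$, $r^2$, $\bar m=v^\top X$, $\rho=\langle X^\perp,x^\perp\rangle$ and $q=\|X^\perp\|^2$. Its effective dynamics are
\begin{equation}\label{eq:ode1}
\dot m=-\nabla_m\Phi,\quad\tfrac{d}{dt}r^2=c-2r\partial_r\Phi,\quad\dot{\bar m}=m,\quad\dot\rho=r^2-\frac{\partial_r\Phi}{r}\rho,\quad\dot q=2\rho .
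\end{equation}
For Theorem~\ref{thm:resonant}, let $\pi_\ell=p_\ell/h$. The iteration becomes
\[
\pi_\ell=(1-\alpha h)\pi_{\ell-1}-h\,w(h\ell)S\hat a_\ell,\qquad x_\ell=x_{\ell-1}+h\pi_\ell .
\]
Let $Z$ consist of $m$, $\mu=v^\top\pi$ and the $2\times2$ Gram matrix $\Sigma$ of $(x^\perp,\pi^\perp)$, so that $\Sigma_{11}=r^2$. Its effective dynamics are
\begin{equation}\label{eq:ode2}
\begin{gathered}
\dot m=\mu,\qquad\dot\mu=-\alpha\mu-w\nabla_m\Phi,\\
\dot\Sigma=B\Sigma+\Sigma B^\top+\diag(0,c\alpha w^2),\qquad B=\begin{pmatrix}0&1\\-w\,\partial_r\Phi/r&-\alpha\end{pmatrix}.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:fluid}
In either setting, fix $d,T>0$ and a compact subset $\mathcal K$ of $\{r>0\}$. Let $Z(\cdot)$ solve the effective dynamics from $Z_{\ell_0}$ at time $h\ell_0$. On the event that its $d$-neighbourhood stays in $\mathcal K$ for a time $T$,
\[
\EE\Big[1\wedge\max_{\ell_0\le\ell\le\ell_0+T/h}\|Z_\ell-Z(h\ell)\|^2\ \Big|\ \cF_{\ell_0}\Big]\le\frac Cn .
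\]
\end{lemma}

\begin{proof}
The statistics are linear or quadratic in the iterates. Expand their increments and use \eqref{eq:mean}. While $Z_\ell\in\mathcal K$, the conditional mean increment is $h$ times the vector field plus $O(n^{-2})$, apart from an error $O(1/n)$ at each jump of $\theta$. The terms $c$ and $c\alpha w^2$ come from $\|S\hat a\|^2=n$. The increments have conditional fourth moments $O(n^{-4})$.

Stop the process when it leaves $\mathcal K$. By Doob's inequality, the maximum of its martingale part has second moment $O(1/n)$. The vector field is Lipschitz on $\mathcal K$, so Gronwall's inequality gives the bound for the stopped process. Leaving $\mathcal K$ requires a deviation of at least $d$, and so has probability $O(1/n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tilted}]
The first two equations of \eqref{eq:ode1} say that $(\dot m,\dot r)=-\nabla F_c(m,r)$. The solution from $(0,1)$ stays in a compact sublevel set. By \L ojasiewicz's theorem \cite{Loj84}, a precompact gradient trajectory of an analytic function converges to a critical point. Call the limit $(m_*,r_*)$.

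If $m_*=0$, then $c$ belongs to $\{2r^2\kappa(r):\nabla_m\Phi(0,r)=0\}$. This set is countable, because $\nabla_m\Phi(0,\cdot)$ is analytic and not identically zero. Take $c$ outside it.

As $t\to\infty$ we have $\partial_r\Phi/r\to c/(2r_*^2)>0$. Hence \eqref{eq:ode1} gives $\rho\to2r_*^4/c$, $q/t\to4r_*^4/c$ and $\bar m/t\to m_*$. By Lemma~\ref{lem:fluid}, $1-\ov(\bar x)^2$ converges in probability to $q/(q+\|\bar m\|^2)$ evaluated at $t=c\tau$. The claim follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:resonant}}

Since $\nabla_m\Phi(0,\cdot)\equiv0$, the set $\{m=\mu=0\}$ is invariant for \eqref{eq:ode2}. Also $\partial_r\nabla_m\Phi(0,\cdot)\equiv0$, so the linearization along a solution in this set is block diagonal. One block acts on $\Sigma$. The other, which we call \emph{transverse}, acts on $Y=(m,\mu)$ by
\begin{equation}\label{eq:hill}
\ddot m+\alpha\dot m+w(t)H(r(t))\,m=0 .
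\end{equation}
Let $\bar Z$ be the solution of \eqref{eq:ode2} started from $m=\mu=0$ and $\Sigma=\diag(1,0)$, and let $T=\pi/\omega$. The following lemma is proved in Section~\ref{sec:orbit}.

\begin{lemma}\label{lem:orbit}
We can choose $c,\alpha,\omega,\theta$ so that $\bar Z$ stays in a compact subset of $\{r>0\}$ and converges exponentially fast to a $T$-periodic solution. The monodromy matrix of that solution is $A=\diag(M,M')$, where the transverse block $M$ has spectral radius $\lambda>1$ and $M'$ has spectral radius less than one.
\end{lemma}

Fix these parameters. Let $t_0$ be a multiple of $T$ after the last jump of $\theta$, and put $t_j=t_0+jT$. By the Jordan form, $\|A^j\|\asymp\|M^j\|\asymp\lambda_j:=(1+j)^p\lambda^j$ for some integer $p\ge0$.

\emph{Step 1: linear growth.} Let $A_{j,i}$ be the propagator of the linearization along $\bar Z$ from $t_i$ to $t_j$, and $M_{j,i}$ its transverse block. We claim that
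\begin{equation}\label{eq:growth}
\|A_{j,i}\|\asymp\|M_{j,i}\|\asymp\lambda_{j-i}\qquad\text{uniformly in }j\ge i\ge0 .
\end{equation}
Indeed,
\[
A_{j,i}-A^{j-i}=\sum_{l=i}^{j-1}A^{j-1-l}(A_{l+1,l}-A)A_{l,i}.
\]
Here $\|A_{l+1,l}-A\|$ decays exponentially in $l$, and $\lambda_{j-1-l}\lambda_{l-i}\le(1+l)^p\lambda_{j-i}$. Induction on $j$ gives $\sup_j\|A_{j,i}-A^{j-i}\|/\lambda_{j-i}\to0$ as $i\to\infty$. This proves \eqref{eq:growth} for large $i$. The finitely many other $i$ follow because propagators are invertible.

\emph{Step 2: the initial fluctuation.} Let $D_j=Z_{\lfloor t_j/h\rfloor}-\bar Z(t_j)$, and let $D_j^Y$ be its transverse part. By Lemma~\ref{lem:fluid}, the maximum of $\sqrt n\,\|Z_\ell-\bar Z(h\ell)\|$ over a bounded time interval is tight.

On such an interval, \eqref{eq:mean} and $\nabla_m\Phi=H(r)m+O(\|m\|^2)$ show that the drift of $\sqrt n\,Y$ is asymptotically that of \eqref{eq:hill}. The martingale increments of $\sqrt n\,\mu$ have conditional covariance $h(c\alpha w^2I_k+o(1))$ and fourth moments $O(n^{-2})$. The martingale part of $\sqrt n\,m$ is negligible. The martingale central limit theorem \cite[Theorem 7.1.4]{EK86} shows that $\sqrt n\,Y$ converges in law to the Gaussian process
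\[
dm=\mu\,dt,\qquad d\mu=-\big(\alpha\mu+wH(r)m\big)\,dt+\sqrt{c\alpha}\,w\,dW_t ,
\]
where $r$ is taken along $\bar Z$ and $W$ is a Brownian motion in $\RR^k$.

The noise drives all of $\mu$, and $\mu$ drives $m$. So the covariance $V$ of this process at time $t_1$ is positive definite. Its covariance at time $t_J$ dominates $M_{J,1}VM_{J,1}^\top$. Weak convergence to a non-degenerate Gaussian is uniform over slabs. Thus, for fixed $J\ge1$ and $\sigma>0$,
\begin{equation}\label{eq:anti}
\limsup_{n\to\infty}\ \sup_{l\ne0}\ \PP\Big(|\langle l,\sqrt n\,D^Y_J\rangle|\le\sigma\|M_{J,1}^\top l\|\Big)\le C\sigma ,
\end{equation}
where $C$ does not depend on $J$ or $\sigma$.

\emph{Step 3: propagation to a logarithmic time.} There is $d>0$ such that, when $\|D_j\|\le d$, Lemma~\ref{lem:fluid} and Taylor's theorem give
\begin{equation}\label{eq:recursion}
D_{j+1}=A_{j+1,j}D_j+O(\|D_j\|^2)+\Xi_j,\qquad\EE\big[1\wedge\|\Xi_j\|^2\mid\cF_{\lfloor t_j/h\rfloor}\big]\le C/n .
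\end{equation}
Choose $J$ large, then $K$ large, then $\chi\in(0,1)$ small. Below, $C$ depends on none of these. Put
\[
e_J=\sum_{i\ge J}(1+i)\lambda^{-i}\le1,\qquad j_n=\max\{j:\lambda_j\le\chi\sqrt n\}=\frac{(1+o(1))\log n}{2\log\lambda}.
\]
Consider the event that $\|D_J\|\le K/\sqrt n$, and that $\|\Xi_j\|\le(1+j)/\sqrt n$ whenever $J\le j\le j_n$ and $\|D_j\|\le d$. By Step 2 and Chebyshev's inequality, it has probability at least $1-\eps/2-C/J$ for large $n$. On this event we claim that, for $J\le j\le j_n$ and $K'=C(K+1)$,
\begin{equation}\label{eq:bootstrap}
\|D_j\|\le K'\frac{\lambda_j}{\sqrt n},\qquad\|D_j-A_{j,J}D_J\|\le Ce_J\frac{\lambda_j}{\sqrt n}.
\end{equation}
Take $\chi$ so small that $K'\chi\le d$ and $K'^2\chi\le e_J$. Suppose that \eqref{eq:bootstrap} holds before $j$. Iterating \eqref{eq:recursion} and using \eqref{eq:growth},
\[
\|D_j-A_{j,J}D_J\|\le C\sum_{i=J}^{j-1}\lambda_{j-i}\Big(\frac{1+i}{\sqrt n}+\frac{K'^2\lambda_i^2}{n}\Big)\le Ce_J\frac{\lambda_j}{\sqrt n}+CK'^2\frac{\lambda_j^2}{n}.
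\]
The last step uses $\lambda_{j-i}\le\lambda^{-i}\lambda_j$ for the first term and $\lambda_i\le\lambda^{i-j}\lambda_j$ for the second. Since $\lambda_j\le\chi\sqrt n$, this is the second bound in \eqref{eq:bootstrap}. The first follows from it and \eqref{eq:growth}.

\emph{Step 4: the overlap.} Fix a small $t'>0$, so that all solutions of \eqref{eq:hill} satisfy $\|Y(t)\|\le C(\|m(t)\|+\|m(t+t')\|)$ for all $t$. Let $j=j_n$. By \eqref{eq:growth}, there is a deterministic $t\in\{t_j,t_j+t'\}$ for which the linear map $Y(t_1)\mapsto m(t)$ has norm at least $\lambda_j/C$. Set $N_n=\lfloor t/h\rfloor$, so that $C_*=T/(2c\alpha\log\lambda)$.

Let $G$ be the linear map $Y(t_J)\mapsto m(t)$. Use \eqref{eq:bootstrap} and, if $t\neq t_j$, the analogue of \eqref{eq:recursion} over $[t_j,t]$. Outside a further event of probability $o(1)$, the norm $\|x_{N_n}\|$ is bounded and
\[
\|m_{N_n}-GD_J^Y\|\le C_1e_J\lambda_j/\sqrt n ,
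\]
with $C_1$ independent of $J$, $K$ and $\chi$. We have $\|GM_{J,1}\|\ge\lambda_j/C$. Apply \eqref{eq:anti} with $l=G^\top l'$, where $l'$ is a top left singular vector of $GM_{J,1}$. It shows that $\|GD_J^Y\|\ge2C_1e_J\lambda_j/\sqrt n$ except with probability $Ce_J+o(1)$. Since $\lambda_j/\sqrt n\ge\chi/C$, the overlap is then at least a positive constant $\eta$. The total failure probability is at most $\eps/2+C/J+Ce_J+o(1)$. This proves (1).

For (2), use the times $N_n$ and the level $\eta$ that (1) gives for failure probability $1/4$. Let $X$ be the $n\times Q$ matrix of normalized outputs. The columns of $X^\perp$ are independent, have norm at most one, and have laws invariant under rotations fixing $v$. So $\|X^\perp\|\le1+o(1)$ with probability tending to one. For large $Q$ and $n$, at least half of the runs succeed with probability at least $1-\eps/2$, and then $\|X\|^2\ge Q\eta^2/(2k)$. The component of the top left singular vector orthogonal to $v$ has norm at most $\|X^\perp\|/\|X\|$, which is small for large $Q$.\qed

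\subsection{Proof of Lemma~\ref{lem:orbit}}\label{sec:orbit}

On $\{m=\mu=0\}$, use the coordinates $(r,\dot r,\Delta)$, where $\Delta=\det\Sigma$. Then $\Sigma_{12}=r\dot r$ and $\Sigma_{22}=\dot r^2+\Delta/r^2$, and \eqref{eq:ode2} becomes
\begin{equation}\label{eq:radial}
\ddot r+\alpha\dot r+w\,r\kappa(r)=\frac{\Delta}{r^3},\qquad\dot\Delta=\alpha\,(cw^2r^2-2\Delta).
\end{equation}

\emph{Step 1: the choice of $c$ and $\omega$.} Since the model is resonant, some $\tr\Gamma^j$ with $j\le k$ is not eventually constant. So there are arbitrarily large $r_0$ at which $\tr(\Gamma^{j-1}\Gamma')\ne0$. The matrix $\Gamma(r_0)$ is a function of $H(r_0)$. Hence $H(r_0)$ has an eigenprojection $\Pi$, with eigenvalue $\omega^2$ say, such that
\begin{equation}\label{eq:nondeg}
\Pi\,\Gamma'(r_0)\,\Pi\ne0 .
\end{equation}
Set $c=2r_0^2\kappa(r_0)$. From now on $\kappa$, $H$ and their derivatives are evaluated at $r_0$ unless an argument is shown. Put $\nu^2=4\kappa+r_0\kappa'$. By \eqref{eq:large-r}, we have $\nu^2/\kappa\to3$ and $H/\kappa\to I_k$ as $r_0\to\infty$. Moreover $2r^2\kappa(r)$ is bounded on bounded sets and eventually increases to infinity. We can therefore take $r_0$ so large that:
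\begin{itemize}
\item $r_0$ is the only solution of $2r^2\kappa(r)=c$;
\item $\nu^2>2\kappa>0$ and $\pi<\nu T<2\pi$, so that in particular $\nu\ne2\omega$;
\item all eigenvalues of $H$ lie in $(\omega^2/2,2\omega^2)$.
\end{itemize}

\emph{Step 2: a stable periodic solution of \eqref{eq:radial}.} In Steps 2 and 3, $\theta$ is a constant. For $\theta=0$, the point $(r_0,0,cr_0^2/2)$ is an equilibrium. The linearization there has characteristic polynomial
\[
(s^2+\alpha s+\nu^2)(s+2\alpha)-4\alpha\kappa .
\]
At $\alpha=0$ its roots are $0$ and $\pm i\nu$. Up to $O(\alpha^2)$, their real parts are
\begin{equation}\label{eq:roots}
-2\alpha\Big(1-\frac{2\kappa}{\nu^2}\Big)\qquad\text{and}\qquad-\alpha\Big(\frac12+\frac{2\kappa}{\nu^2}\Big),
\end{equation}
and both coefficients of $\alpha$ are negative.

Let $\Psi_{\alpha,\theta}$ be the time-$T$ map of \eqref{eq:radial}. It is smooth in $(\alpha,\theta)$ near $(0,0)$. In its fixed point equation, divide the $\Delta$-component by $\alpha$. That component becomes
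\begin{equation}\label{eq:average}
\int_0^T(cw^2r^2-2\Delta)\,dt=0 .
\end{equation}
By \eqref{eq:roots}, the Jacobian determinant of the resulting system at $\alpha=\theta=0$ is
\[
-2T\Big(1-\frac{2\kappa}{\nu^2}\Big)\,|e^{i\nu T}-1|^2\ne0 .
\]
The implicit function theorem gives a smooth family of $T$-periodic solutions for $(\alpha,\theta)$ near $(0,0)$. For $\theta=0$ it consists of the equilibrium.

At $(0,0)$ the three multipliers $1,e^{\pm i\nu T}$ are distinct, so they are smooth in $(\alpha,\theta)$. When $\alpha=0$, the flow conserves $\Delta$ and preserves area in $(r,\dot r)$. The multipliers are then $1$ and a complex conjugate pair with product one, so all have modulus one. Consequently the logarithm of each modulus is $\alpha$ times a smooth function of $(\alpha,\theta)$. By \eqref{eq:roots}, these functions are negative at $(0,0)$. Hence there are $\alpha_0,\theta_0\in(0,1)$ such that $M'$ has spectral radius less than one for all $0<\alpha\le\alpha_0$ and $0\le\theta\le\theta_0$.

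\emph{Step 3: transverse instability.} First let $\alpha=0$. Write the periodic solution as $r=r_0+\theta r_1(t)+O(\theta^2)$ and $\Delta=cr_0^2/2+\theta\Delta_1+O(\theta^2)$. Then
\[
\ddot r_1+\nu^2r_1=-r_0\kappa\cos(2\omega t)+\Delta_1/r_0^3 .
\]
The mean of $r_1$ is $\Delta_1/(\nu^2r_0^3)$, so \eqref{eq:average} gives $(4\kappa/\nu^2-2)\Delta_1=0$. Thus $\Delta_1=0$ and $r_1=r_0\kappa\cos(2\omega t)/(4\omega^2-\nu^2)$. Equation \eqref{eq:hill} is now a matrix Mathieu equation,
\[
\ddot m+\big(H+\theta\cos(2\omega t)H_1+O(\theta^2)\big)m=0,\qquad H_1=H+\frac{r_0\kappa}{4\omega^2-\nu^2}H' .
\]
Differentiating the definition of $\Gamma$ gives the identity
\[
(4\omega^2-\nu^2)\,\Pi H_1\Pi=\omega^2(4\omega^2-4\kappa-r_0\kappa')\Pi+r_0\kappa\,\Pi H'\Pi=\frac{\omega^4}{r_0^3}\,\Pi\,\Gamma'(r_0)\,\Pi .
\]
By \eqref{eq:nondeg}, the symmetric matrix $\Pi H_1\Pi$ is not zero.

Use the coordinates $(m,\mu/\omega)$. At $\theta=0$, the flow on the range of $\Pi\oplus\Pi$ is rotation by $\omega t$, so the monodromy equals $-I$ there. By the last condition of Step 1, it has no eigenvalue $-1$ on the complementary invariant subspace. By variation of constants, the $\theta$-derivative of the monodromy, compressed to the range of $\Pi\oplus\Pi$, is
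\[
\int_0^T\frac{\cos 2\omega t}{\omega}
\begin{pmatrix}-\sin\omega t\cos\omega t&-\sin^2\omega t\\ \cos^2\omega t&\sin\omega t\cos\omega t\end{pmatrix}dt\otimes\Pi H_1\Pi
=\frac{T}{4\omega}\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes\Pi H_1\Pi .
\]
This matrix has a negative eigenvalue $-\sigma$. A semisimple eigenvalue of a smooth family splits, to first order, according to the eigenvalues of the compressed derivative \cite[Chapter II, \S5.4]{Kato}. So $M$ has an eigenvalue $-1-\sigma\theta+o(\theta)$.

Fix $\theta_*\in(0,\theta_0]$ for which this eigenvalue has modulus greater than one. By continuity, $M$ still has spectral radius greater than one at $(\alpha,\theta_*)$ for some $\alpha\in(0,\alpha_0]$. Fix this $\alpha$.

\emph{Step 4: reaching the periodic solution.} Start with $\theta=0$ from $(r,\dot r,\Delta)=(1,0,0)$. Then $\Delta>0$ at positive times. The function
\[
E=\frac{\dot r^2}{2}+\Big(\frac{\Delta}{2r^2}-\frac c4\log\frac{\Delta}{r^2}\Big)+F_c(0,r)
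\qquad\text{satisfies}\qquad
\dot E=-\alpha\dot r^2-\alpha\frac{(2\Delta-cr^2)^2}{4\Delta r^2}.
\]
It has compact sublevel sets in $\{r>0,\Delta>0\}$, by Lemma~\ref{lem:potential}. LaSalle's invariance principle and the uniqueness of $r_0$ show that the solution converges to $(r_0,0,cr_0^2/2)$.

For $\theta\in[0,\theta_*]$, the fixed points of $\Psi_{\alpha,\theta}$ form a compact continuous family of hyperbolic sinks. So there is $d>0$ such that each of them attracts the ball of radius $d$ around it. Choose $0=\theta^{(0)}<\dots<\theta^{(s)}=\theta_*$ so that consecutive fixed points are within $d/2$ of each other. Hold each value for enough periods to come within $d/2$ of its fixed point, and then pass to the next. Keep $\theta_*$ forever. This defines $\theta(t)$, and the final convergence is exponential.\qed

\section{Proof of Theorem~\ref{thm:trap}}

After replacing $\eps$ by $3\eps$, it suffices to bound the probability that $u$ exceeds $3\eps\le u_0$. The argument for $-u$ is the same.

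Consider one step from $x$. Put $e=a/\|a\|$, $e_0=\langle e,x\rangle/\|x\|$ and $X=-S\langle e,v_x\rangle$. Define the predictable angle $\vartheta\in[0,\pi/2)$ by $\tan\vartheta=\delta\sqrt n/\|x\|$, and let $\sigma=\sin\vartheta$. The new iterate is a positive multiple of $\cos\vartheta\,x/\|x\|-\sigma Se$. This vector has squared norm $D^2=1-Se_0\sin2\vartheta$. Hence the new value of $u$ is
\[
u'=Au+\frac{\sigma X}{D},\qquad A=\frac{\cos\vartheta-\sigma Se_0}{D},\qquad A^2=1-\frac{\sigma^2(1-e_0^2)}{D^2}.
\]
Call the step good if $|e_0|\le\eps/4$ and $|X|\le\eps/4$. Given the past, this fails with probability at most $4e^{-\eps^2n/32}$. On a good step,
\[
-\eps/2\le A\le1-\sigma^2/3,\qquad|D^{-1}-1|\le\sigma\eps/2 .
\]
It follows that $u'\le\max(u,0)+\eps$ on every good step, and that
\[
u'-u\le-\eps\sigma^2/5+\sigma X\qquad\text{on a good step with }u\ge\eps .
\]

Suppose that $u\in[\eps,3\eps]$. The trapping condition says that $X$ has conditional mean at most zero. Also $|X|=|\langle e,v_x\rangle|$ is sub-Gaussian at scale $n^{-1/2}$. So $\EE[e^{tX}\mid\text{past}]\le e^{C_0t^2/n}$ for $t\ge0$, with $C_0$ absolute. For $s=\eps/(5C_0)$ we obtain
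\[
\EE\big[e^{sn(u'-u)}\one_{\rm good}\mid\text{past}\big]\le\exp\big(sn\sigma^2(C_0s-\eps/5)\big)=1 ,
\]
whatever the step-size. Thus $e^{snu}$, killed at a bad step, is a supermartingale while $u\in[\eps,3\eps]$.

Initially $u<\eps$, except with probability $e^{-\eps^2n/2}$. If all steps are good, each excursion of $u$ above $\eps$ starts at a value of at most $2\eps$. By the maximal inequality, it passes $3\eps$ with probability at most $e^{-s\eps n}$. A union bound over the $N$ starting times and the $N$ possible bad steps completes the proof.\qed

\section{Proofs for Linear Predictors}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Here $S(s,y)=\sgn(s+b-y)$. Put $\gamma_{r,b}(y)=\frac2r\gamma\big(\frac{y-b}{r}\big)$. From \eqref{eq:grad} and \eqref{eq:curv},
\[
\partial_b\nabla_m\Phi(0,r)=\EE[z\,\gamma_{r,b}(y)],\qquad\kappa=\EE[\gamma_{r,b}(y)],\qquad H=\EE[zz^\top\gamma_{r,b}(y)]\succ0 .
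\]
These are analytic in $(r,b)\in(0,\infty)\times\RR$. We use twice that a finite signed measure is zero if its convolution with a Gaussian density is zero.

In case (1), this fact shows that $b\mapsto\nabla_m\Phi(0,1)$ is a non-constant analytic function. Its zeros are therefore discrete.

In case (2), $\nabla_m\Phi(0,\cdot)\equiv0$ by \eqref{eq:grad}. The model fails to be resonant only if $\partial_r\tr\Gamma^j(r,b)=0$ for all $r>0$ and $j\le k$. By analyticity, the set of such $b$ is either discrete or all of $\RR$. Suppose it is all of $\RR$. The eigenvalues of $\Gamma(r,b)$ are then independent of $r$. They are less than $r^4$, since $\kappa H^{-1}\succ0$. Letting $r\to0$ shows that they are at most zero, so $H\preceq\kappa I_k$ for all $(r,b)$. But
\[
\int_\RR(\kappa I_k-H)\,db=2\,\EE[I_k-zz^\top]=0 .
\]
Hence $H=\kappa I_k$ for all $b$. This forces $\EE[zz^\top\mid y]=I_k$, a contradiction.
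\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:door}]
We have $\EE[z\mid y]=0$ and $\EE[z^2\mid y=1]<1$, so (1) follows from Proposition~\ref{prop:linear}.

For (2), let $s=\langle a,x\rangle$ and $t=\langle a,v_x\rangle$, so that $z=us/\|x\|+t$. Almost surely,
\[
S=\sgn(s+b)-2\cdot\one\{-b<s<1-b\}\,\one\{|z|\le1\}.
\]
Reflecting $a$ along $v_x$ changes the sign of $t$, and fixes $s$ and $\|a\|$. So the first term contributes nothing to $\EE[S\langle\hat a,v_x\rangle]$. The second term vanishes unless $s>0$, because $b\le0$. If $s>0$ and $ut>0$, then $|us/\|x\|+t|\ge|us/\|x\|-t|$, so the reflected point satisfies $|z|\le1$ whenever the original one does. Pairing each point with its reflection gives $u\,\EE[S\langle\hat a,v_x\rangle]\ge0$.

For (3), we have $\nabla L=2aa^\top x+2(b-y)a$, and $y$ is unchanged by $a\mapsto-a$. So all cross terms vanish in the recursion for the second moment matrix $\mathsf M_\ell$ of $(x_\ell,p_\ell)$:
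\[
\mathsf M_\ell=\mathcal T_\ell(\mathsf M_{\ell-1})+4\delta_\ell^2\begin{pmatrix}1&1\\1&1\end{pmatrix}\otimes\mathsf B,\qquad\mathsf B=\EE[(b-y)^2aa^\top].
\]
The map $\mathcal T_\ell$ is linear, preserves positive semidefiniteness, and commutes with rotations of $\RR^n$. We have $b_1I\preceq\mathsf B\preceq b_2I$, where $b_1,b_2>0$ depend only on $b$. Let $\mathsf M_\ell'$ solve the same recursion with $b_1I$ in place of $\mathsf B$. It is rotation invariant, and $\mathsf M'_\ell\preceq\mathsf M_\ell\preceq(b_2/b_1)\mathsf M'_\ell$ by induction. This gives (3) with $C_b=b_2/b_1$.
\end{proof}

\section{Proofs for Polynomial Links}

Replacing $(f,y)$ by $(-f,-y)$ does not change $S$, so assume that $f$ has a positive leading coefficient. The label $y$ has no atoms. For $j=1,2$, with $\He_1(z)=z$ and $\He_2(z)=z^2-1$, put
\[
\Lambda_j(t)=\EE[\He_j(z)\one\{y>t\}],\qquad h_j(s)=\EE[\He_j(z)S(s,y)]=-2\sgn f'(s)\,\Lambda_j(f(s)).
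\]
Then $\Lambda_j$ is continuous, vanishes at infinity, and equals $\EE\Lambda_j^0(t-\xi)$, where $\Lambda_j^0$ is its noiseless version. We will use the following observation, and its analogue at $-\infty$:
\begin{equation}\label{eq:tail}
\text{if }|\Lambda_j^0(t)|\ge e^{-Ct}\text{ for large }t,\text{ then }\Lambda_j(t)\Lambda_j^0(t)>0\text{ for large }t .
\end{equation}
To see this, suppose for instance that $\Lambda_j^0(t)\ge e^{-Ct}$ for $t\ge t_1$. Choose $K$ with $\PP(|\xi|\le K)\ge1/2$. For large $t$ we have $\Lambda_j(t)\ge\frac12e^{-C(t+K)}-2\PP(\xi>t-t_1)$. This is eventually positive, since $\xi$ has all exponential moments.

\subsection{Proof of Proposition~\ref{prop:poly}(1)}

We have $\partial_m\Phi(0,r)=\EE h_1(rg)$. Suppose that this vanishes for all $r$. By uniqueness of the Laplace transform in the variable $s^2$, the function $h_1$ is odd almost everywhere.

Let the degree of $f$ be odd. For large $|t|$ we have $\Lambda_1^0(t)=\gamma(f^{-1}(t))$. If the degree is at least three, \eqref{eq:tail} gives $\Lambda_1(t)>0$ for large $|t|$. If the degree is one, $\Lambda_1^0$ and $\Lambda_1$ are positive everywhere. In both cases $h_1(s)<0$ for all large $|s|$, so $h_1$ is not odd.

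Let the degree be even. For large $t$, the equation $f(s)=t$ has two solutions $s_-<0<s_+$, and $\Lambda_1^0(t)=\gamma(s_+)-\gamma(s_-)$. The polynomial $f(s)-f(-s)$ is odd and non-zero, so $|f(s_-)-f(-s_+)|\ge1$ for large $t$. The mean value theorem gives $|s_++s_-|\ge1/(Ct)$. Hence $|\Lambda_1^0(t)|\ge e^{-Ct}$, and by \eqref{eq:tail}, $\Lambda_1(t)\ne0$ for large $t$.

On the other hand, since $h_1$ is odd, $\Lambda_1(f(s))=\Lambda_1(f(-s))$ for large $s$. Say that $f(-s)>f(s)$ for large $s$; the other case is symmetric. The continuous map $f(s)\mapsto f(-s)$ moves every large $t$ strictly upward and preserves $\Lambda_1$. Its orbits tend to infinity, where $\Lambda_1$ vanishes. So $\Lambda_1(t)=0$ for large $t$, a contradiction.\qed

\subsection{Proof of Proposition~\ref{prop:poly}(2)}

The symmetry $z\mapsto-z$ shows that the model is not tilted. Suppose that $\Gamma(r)=\Gamma_0$ for large $r$. By analyticity, $r^4(H-\kappa)=\Gamma_0H$ for all $r>0$. Let
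\[
\psi(s)=\EE[z^2S(s,y)]=\sgn f'(s)\,G(f(s)),\qquad G(t)=\EE[z^2\sgn(t-y)].
\]
Both $\psi$ and $h_2$ are odd. Use \eqref{eq:curv}, substitute $t=(rg)^2$, and put $\sigma=1/(2r^2)$. The identity becomes
\[
\int_0^\infty h_2(\sqrt t)e^{-\sigma t}\,dt=4\Gamma_0\sigma^2\int_0^\infty\psi(\sqrt t)e^{-\sigma t}\,dt\qquad\text{for all }\sigma>0 .
\]
If $\Gamma_0=0$, then $h_2=0$ almost everywhere. This contradicts \eqref{eq:tail}, because $\Lambda_2^0(t)=2s_+\gamma(s_+)\ge e^{-Ct}$ for large $t$.

If $\Gamma_0\ne0$, then $4\Gamma_0\psi(\sqrt t)=\int_0^t(t-t')h_2(\sqrt{t'})\,dt'$ for almost every $t$. So $\psi$ agrees almost everywhere on $\RR$ with a continuous function. However, $G$ is continuous, and so at a global minimizer of $f$ the one-sided limits of $\psi$ are $\pm G(\min f)$. Since $\xi$ is symmetric,
\[
G(\min f)=-\EE\big[z^2\one\{|\xi|<f(z)-\min f\}\big]<0 .
\]
Thus $\psi$ has a jump, which is a contradiction.\qed

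\subsection{Proof of Proposition~\ref{prop:poly}(3)}

\emph{The link.} Let $K$ be large, and then let $d\in(0,1/4)$ be small. Define an even polynomial by $f(0)=0$ and
\[
f'(s)=s\,\big(s^2-(1-d)^2\big)(s^2-1)(s^2-K^2)\,q(s)^2 .
\]
Here $q$ is an even polynomial. On $[0,K+d]$, we take it uniformly close to a continuous function that is supported in $(1-d,1)\cup(K,K+d)$ and is not identically zero on either interval. Then $f$ decreases on $[0,1-d]$ and $[1,K]$, and increases on $[1-d,1]$ and $[K,\infty)$. If the approximation is close enough, $f(K)>f(0)$ and $f(K+d)>f(1)$.

We have $|h_2|\le2$ everywhere. Away from the zeros of $f'$, the following also hold.
\begin{itemize}
\item For $0<s<1-d$, we have $h_2(s)=2\EE[(1-z^2)\one\{f(z)\le f(s)\}]$. The event contains $\{s\le|z|\le1-d\}$ and is contained in $\{|z|<1\}$. So $h_2\ge0$ here, and $h_2$ exceeds a positive absolute constant on $(0,1/2]$.
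\item For $1<s<K$, we have $h_2(s)=2\EE[(z^2-1)\one\{f(z)>f(s)\}]\ge-2d$, because the event is contained in $\{|z|>1-d\}$.
\item For $s>K+d$, we have $\{f(z)>f(s)\}=\{|z|>s\}$, and so $h_2(s)=-4s\gamma(s)$.
\end{itemize}
The negative part of $sh_2(s)$ on $(0,\infty)$ therefore has integral at most $CdK^2+4\int_K^\infty s^2\gamma(s)\,ds$. By the choice of $K$ and $d$, the function $W(t)=\int_0^tsh_2(s)\,ds$ satisfies $W(t)\ge\min(t^2,1)/C$. Integration by parts gives, for all $R>0$,
\begin{equation}\label{eq:main-term}
\EE[g\,h_2(Rg)]=\frac{2}{R^2}\int_0^\infty W(Rt)\,t\gamma(t)\,dt\ge\frac{1}{C(1+R^2)} .
\end{equation}

\emph{The trapping inequality.} Let $R=\|x\|$, $\bar u=\sqrt{1-u^2}$ and $g=\langle a,x\rangle/R$. Then $z=ug+\bar ug'$, where $g'$ is an independent standard Gaussian, and
\[
\mathcal I:=\bar u^{-1}\EE[S\langle\hat a,v_x\rangle]=\EE\big[S(Rg,f(z))\,g'\,\zeta_n(g^2+g'^2)\big].
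\]
Fix $g$, and let $\Upsilon(t)=t\gamma(t)\zeta_n(g^2+t^2)$. Since $\Upsilon$ is odd, we may replace $S$ by $\tilde S=S-\sgn g$, which is even in $z$. Changing variables from $g'$ to $z$ and symmetrizing, the expectation given $g$ equals
\[
\int\tilde S\cdot\frac{1}{2\bar u}\Big[\Upsilon\Big(\frac{z-ug}{\bar u}\Big)-\Upsilon\Big(\frac{z+ug}{\bar u}\Big)\Big]dz .
\]
For small $|u|$ and large $n$, the mean value theorem and \eqref{eq:zeta} show that the factor multiplying $\tilde S$ is
\[
ug\Big[(z^2-1)\gamma(z)+O\big((|u|+n^{-1})\,e^{g^2/4-z^2/4}\big)\Big].
\]
The main term integrates to $ug\,h_2(Rg)$. For the error term, note that $\tilde S=0$ almost everywhere on $\{|Rg|>\max(K+d,|z|)\}$. So $\int|\tilde S|e^{-z^2/4}dz\le Ce^{-R^2g^2/8}$. Averaging over $g$ gives, uniformly in $R$,
\[
\mathcal I=u\Big(\EE[g\,h_2(Rg)]+O\Big(\frac{|u|+n^{-1}}{1+R^2}\Big)\Big).
\]
By \eqref{eq:main-term}, $u\,\mathcal I\ge0$ for all $R>0$ once $|u|$ is small and $n$ is large.\qed

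\end{document}
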